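# Worst-case accuracy of the t-digest via discounted and robust values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The t-digest is a widely deployed quantile summary. It keeps a sorted list of weighted centroids and compresses it by averaging neighbors. On real-valued inputs its error can be arbitrarily large, and no general guarantee has been available for streams or for repeated unions of digests. We determine its worst-case accuracy on integer data.

Consider $n$ items in $\{0,\dots,U\}$, with clusters limited to a fraction $\varepsilon$ of the data. On every stream, the rank error is at most $\varepsilon n\ln(2U)$, and the logarithmic scale functions give a relative error guarantee in the tails. Under arbitrary unions, the error is $O\big(\varepsilon n\big(\log U+\sqrt{\log U\,\log(\varepsilon n)}\big)\big)$. Both additive bounds are tight up to constants and to the trivial bound $n$. Compression is a 2-Wasserstein projection, as in distributional dynamic programming, and the proofs track a discounted value and a robust value of the digest.

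## 1 Introduction

We study the estimation of ranks and quantiles from a small summary of a large data set. The data may arrive as a stream, or may be summarized in pieces that are later combined. Several summaries have worst-case guarantees. They include the sketch of Greenwald and Khanna (2001), the q-digest of Shrivastava et al. (2004), and the integer sketch of Gupta et al. (2024). Relative error in the tails is achieved by Cormode et al. (2006) and, more recently, by Domes and Veselý (2026).

Practitioners often prefer the *t-digest* of Dunning and Ertl (2019). It partitions the data into clusters, stores the weight and the mean of each, and fuses neighboring clusters subject to a size limit. Its size is well understood (Dunning, 2019), but its accuracy is not.

If the clusters do not overlap, the rank error is at most the largest cluster weight. A bound of this kind is used by Wen et al. (2026). Streams and unions do create overlaps, however. Dunning and Ertl (2019, Section 2.5) identify this as the obstacle to rigorous error bounds and leave the extent of the overlap open. Hartmann and Schlossnagle (2020) suggest from experiments that general bounds are unlikely to exist. Cormode et al. (2021) construct streams on which the error is almost arbitrarily large, and observe that their inputs span an enormous range of magnitudes. Accordingly, Gupta et al. (2024) list the t-digest among the summaries without a theoretical guarantee.

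This leaves a basic question: *is the t-digest accurate on all data of bounded precision, and does its accuracy survive unions?* We answer both parts. Write $L=\ln(2U)$ and $D=\ln\max(1,\varepsilon n)$.

| Setting | Rank error | Statement |
|---|---|---|
| Any stream | at most $\varepsilon nL$ | Theorem 5 |
| Any stream, clusters near rank $r$ limited to $\varphi(r)\le r/(8L)$ | at most $2\varphi(r)L$ at rank $r$ | Theorem 7 |
| Arbitrary unions | at most $12\varepsilon n(L+\sqrt{LD})$ | Theorem 11 |
| Worst case, uniform scale function | first and third rows are tight | Theorem 12 |

On streams, the t-digest therefore has the same order of error as a q-digest of the same size. Unions cost only a constant factor when $n\le U^{O(1)}$. For larger $n$ the loss is real, and it grows like $\sqrt{\log n}$.

Our starting point is an idea of Achab and Neu (2021) from distributional dynamic programming. They observe that sorting particles and averaging them over prescribed quantile ranges is a 2-Wasserstein projection, whose atoms are average values-at-risk. They then interpret the result of repeating this projection as the value of a discounted robust decision problem. The t-digest repeats the same projection. We attach to it a discounted value and a robust value, designed so that every fusion moves them in the favorable direction. No error then has to be charged to individual fusions. Our proofs use the mean-preserving property of the projection but none of their theorems.

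Section 2 gives the background. Section 3 introduces the discounted value and treats streams. Section 4 introduces the robust value and treats unions. Section 5 gives the matching examples, and Section 6 concludes.

**Notations.** The total number of items is $n$. We write $R(y)$ for the number of items at most $y$, and $R(y^-)$ for the number of items less than $y$. The estimate $\widehat R(y)$ is the total weight of the clusters with mean at most $y$. *Integer data* means items in $\{0,\dots,U\}$ with $U\ge2$, so that $L\ge1$. For such data and $x\in\{0,\dots,U\}$, set
$$\operatorname{err}(x)=\big|\widehat R(x+\tfrac12)-R(x)\big|.$$
Implementations interpolate between centroids. This changes the estimate by at most the weight of one cluster next to the query. Means are assumed to be computed exactly, for instance from integer sums.

## 2 Background

### 2.1 The t-digest

A *cluster* is a set of items, with weight $m$ (its cardinality) and mean $c$. A *digest* is a list $\mathcal D=((m_1,c_1),\dots,(m_K,c_K))$ of disjoint clusters with $c_1\le\dots\le c_K$. The *left weight* of cluster $i$ is $u_i=m_1+\dots+m_{i-1}$.

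**Definition 1 (History).** A history builds a final digest from empty digests by finitely many operations of three kinds.

- *Insertion* adds a one-item cluster, keeping the means sorted.
- *Union* interleaves two digests of disjoint data, keeping the order of each and keeping the means sorted.
- *Fusion* replaces two consecutive clusters by a single cluster containing their items.

A history without unions is a *streaming history*.

The merging algorithm of Dunning and Ertl (2019, Algorithm 1) sorts new items, or the clusters of another digest, together with the current clusters. It then makes a greedy pass of fusions. This is a history for every buffer size and scan direction. As usual, existing clusters with equal means keep their relative order. Our upper bounds do not depend on which permitted fusions are performed.

### 2.2 Size constraints

Suppose that a fusion creates a cluster of weight $m$ and left weight $u$ in a digest of total weight $N$. It is permitted if $k((u+m)/N)-k(u/N)\le1$, where $k$ is the *scale function*. We use only two consequences of this rule.

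- **Condition $(\mathrm A_\varepsilon)$**, with $0<\varepsilon\le1$: every fusion satisfies $m\le\varepsilon N$.
- **Condition $(\mathrm B_\varphi)$**: every fusion satisfies $m\le\varphi(u+m)$, where $\varphi>0$ is nondecreasing and $\varphi(r)/r$ is nonincreasing.

For the four standard scale functions with compression parameter $\delta$, bounding $k'$ from below gives the following values.

| Scale function | $\varepsilon$ | $\varphi(r)$ |
|---|---|---|
| $k_0(q)=\delta q/2$ | $2/\delta$ | $2n/\delta$ |
| $k_1(q)=\frac{\delta}{2\pi}\arcsin(2q-1)$ | $\pi/\delta$ | $2\pi\sqrt{nr}/\delta$ |
| $k_2(q)=\frac\delta\Gamma\ln\frac q{1-q}$ | $\Gamma/(4\delta)$ | $\Gamma r/\delta$ |
| $k_3(q)=\frac\delta\Gamma\ln(2q)$ for $q\le\frac12$, and $k_3(1-q)=-k_3(q)$ | $\Gamma/(2\delta)$ | $\Gamma r/\delta$ |

Here $\Gamma$ is a positive normalizer, nondecreasing in $N$, usually $4\ln(N/\delta)$ plus a constant. In the last two columns it is evaluated at $N=n$.

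### 2.3 Fusion as a 2-Wasserstein projection

A fusion replaces the quantile function of the digest by its average over an interval of levels. This is an orthogonal projection in $L^2(0,1)$, of the type used by Achab and Neu (2021). The left *average value-at-risk* (AVaR) at level $u/N$ is the mean of the lowest $u$ units of weight. A fusion preserves it at every remaining cluster boundary.

We use this fact in the following form. Fusing $(a,c_a)$ and $(b,c_b)$ gives the mean $\bar c=c_a+\frac b{a+b}(c_b-c_a)$, and
$$\widehat R\ \text{ decreases by } a\text{ on }[c_a,\bar c)\quad\text{and increases by } b\text{ on }[\bar c,c_b). \tag{1}$$
It is unchanged elsewhere, and the integral of the change is zero.

Two more observations will be used throughout.

*Restriction.* Each cluster of a history is contained in exactly one final cluster. Select some final clusters and erase all items outside them. What remains is again a history.

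*Misplaced items.* For $\eta>0$,
$$R(y-\eta)-\widehat R(y)\le\#\{\text{items}\le y-\eta\text{ in final clusters of mean}>y\}, \tag{2}$$
$$\widehat R(y)-R((y+\eta)^-)\le\#\{\text{items}\ge y+\eta\text{ in final clusters of mean}\le y\}. \tag{3}$$
Up to reflection of the real line, it is thus enough to count the items at most $x$ that end in clusters of mean at least $x+\eta$.

## 3 Streams and the discounted value

### 3.1 The discounted value of a digest

Fix $w\ge1$ and $0\le\sigma<1$. Call a digest *light* if $m_i\le w+\sigma u_i$ for all $i$. The case $\sigma=0$ gives the additive bound, and $\sigma>0$ is needed for the tails. Define
$$h(t)=\frac{1-\sigma}{w}\,t^{1/(1-\sigma)},\qquad p(u)=\Big(1+\frac{\sigma u}{w}\Big)^{-(1-\sigma)/\sigma},\qquad T_mt=t-m\,h(t),$$
with $p(u)=e^{-u/w}$ when $\sigma=0$.

The function $h$ is increasing and convex, and $p$ is decreasing and convex. Moreover, $p'=-h(p)$ and $h'(p(u))=1/(w+\sigma u)$. In particular $T_mp(u)=p(u)+mp'(u)\le p(u+m)$. Hence
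$$m\le w+\sigma u\ \Longrightarrow\ T_m\text{ is nondecreasing on }[0,p(u)]\text{ and maps it into }[0,p(u+m)]. \tag{4}$$

**Definition 2 (Discounted value).** Fix $x<M$. Let $\mathcal D$ be a light digest with items at most $M$, and let $t\in[0,1]$. Put $t_0=t$ and $t_i=T_{m_i}t_{i-1}$. Let $S(y)=t_i$, where $i$ is the number of means at most $y$. The discounted value is
$$V(\mathcal D,t)=\int_x^M S(y)\,dy.$$

By (4), $t_{i-1}\in[0,p(u_i)]$ for every $i$. Each map is therefore applied on an interval where it is monotone.

To interpret $V$, take $\sigma=0$ and $t=1$. A walker scans the clusters from the left. At cluster $i$ it stops with probability $m_i/w$ and receives $(c_i-x)^+$. It receives $M-x$ if it never stops. Then $V$ is its expected reward, which satisfies a Bellman recursion with discount factors $1-m_i/w$. The probability of stopping per unit of weight decreases along the list. Apart from the terminal reward, $V$ is thus a nonnegative combination of left AVaRs of the rewards at the cluster boundaries. These are the levels at which the projection is exact.

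**Proposition 3 (Properties of $V$).** Let $\mathcal D$ and $\mathcal D'$ be light digests with items at most $M$, and let $t\in[0,1]$.

(i) *Fusion:* if $\mathcal D'$ arises from $\mathcal D$ by a fusion, then $V(\mathcal D',t)\le V(\mathcal D,t)$.

(ii) *Insertion:* if $\mathcal D'$ arises by an insertion, then $V(\mathcal D',t)\le V(\mathcal D,t)$.

(iii) *Discounting:* if the inserted item is at most $x$, then $V(\mathcal D',t)\le V(\mathcal D,T_1t)$.

**Proof.** (i) *Fusion.* Use the notation of (1), and let $\tau$ be the term of the sequence $(t_i)$ just before the two clusters. The function $S$ is unchanged below $c_a$.

Since $h(T_a\tau)\le h(\tau)$, we have $T_{a+b}\tau\le T_bT_a\tau$. By (4), $S$ does not increase at any $y\ge c_b$.

Between the two means, $S$ rises by $ah(\tau)$ on $[c_a,\bar c)$ and falls by $bh(\tau)$ on $[\bar c,c_b)$. This change has integral zero, and its positive part comes first. As $c_b\le M$, its integral over $[x,M]$ is nonpositive.

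(ii) *Insertion.* This follows from $0\le T_1\tau\le\tau$ and (4).

(iii) *Discounting.* Let $1\le m\le w+\sigma u$ and $\tau\in[0,p(u)]$. The function $g(\lambda)=h(\tau)-h(\tau-\lambda h(\tau))$ is concave on $[0,m]$ and vanishes at $0$. Thus $g(m)\le mg(1)$, and
$$T_1T_m\tau=\tau-(m+1)h(\tau)+g(m)\le\tau-(m+1)h(\tau)+mg(1)=T_mT_1\tau.$$
Let $(t_i)$ and $(\tilde t_i)$ be the sequences of $\mathcal D$ started from $t$ and from $T_1t$. By this inequality, (4) and induction, $T_1t_i\le\tilde t_i$ for all $i$.

Suppose the new item is placed after cluster $i$. The sequence of $\mathcal D'$ equals $T_1t_i\le\tilde t_i$ just after that item. By (4), it stays below $(\tilde t_j)$ after each later cluster. Only these terms contribute to $S(y)$ for $y\ge x$. ∎

**Lemma 4 (Few items can cross).** Consider a streaming history in which every digest is light and every item is at most $M$. Suppose all final means are at least $x+\eta$, where $0<\eta\le M-x$. Let $Z$ be the number of items at most $x$, and let $\Lambda=\ln\frac{M-x}\eta$. Then
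$$Z\le w\Lambda\quad\text{if }\sigma=0,\qquad Z\le\frac w\sigma\Big(e^{\sigma\Lambda/(1-\sigma)}-1\Big)\quad\text{if }\sigma>0.$$

**Proof.** For the final digest $\mathcal D$ and $t=1$, we have $S=1$ on $[x,x+\eta)$. Apply Proposition 3 backward along the history, and then (4):
$$\eta\le V(\mathcal D,1)\le V(\emptyset,T_1^Z1)\le(M-x)\,p(Z).$$
Solving for $Z$ gives the result. ∎

### 3.2 Additive error

**Theorem 5 (Accuracy on streams).** Consider any streaming history whose items lie in an interval of length $\Delta$. Let $w$ be the largest weight of a final cluster. For all $y$ and $0<\eta\le\Delta$,
$$R(y-\eta)-w\ln\frac\Delta\eta\ \le\ \widehat R(y)\ \le\ R((y+\eta)^-)+w\ln\frac\Delta\eta.$$
In particular, for integer data under $(\mathrm A_\varepsilon)$, we have $\operatorname{err}(x)\le\varepsilon nL$ for every $x$.

**Proof.** Let $x=y-\eta$, and let $M$ be the largest item. We may assume that the count in (2) is nonzero, so that $\eta\le M-x\le\Delta$. Restrict the history to the final clusters of mean greater than $y$. Every cluster is part of a final one, so every digest is light with $\sigma=0$. Lemma 4 and (2) give the first inequality. The second follows from (3) by reflection.

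For integer data, take $y=x+\frac12$, $\eta=\frac12$ and $\Delta=U$. If $\varepsilon n<2$, no fusion occurs and the error is zero. Otherwise $w\le\varepsilon n$. ∎

The theorem also gives a guarantee for smooth data, whatever their order of arrival.

**Corollary 6 (Bounded densities).** Let $F$ be a distribution function with density at most $\rho/\Delta$, supported on an interval of length $\Delta$ that contains the items. Every streaming history satisfying $(\mathrm A_\varepsilon)$ has
$$\sup_y\big|\widehat R(y)/n-F(y)\big|\le\sup_y\big|R(y)/n-F(y)\big|+\varepsilon\big(1+\ln(\rho/\varepsilon)\big).$$

**Proof.** If $\varepsilon n<2$, then $\widehat R=R$. Otherwise take $\eta=\varepsilon\Delta/\rho$ in Theorem 5. ∎

### 3.3 Error in the tails

A small item may end in a large cluster far from its true rank. The next result shows that the error is nevertheless controlled by the size limit *at the queried rank*.

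**Theorem 7 (Accuracy in the tails).** Consider a streaming history of integer data satisfying $(\mathrm B_\varphi)$, and let $r=R(x)$. If $r=0$, then $\operatorname{err}(x)=0$. If $r\ge1$ and $8L\varphi(r)\le r$, then
$$\operatorname{err}(x)\le2L\,\varphi(r).$$

**Proof.** Call an item *low* if it is at most $x$. If no low item is ever fused, the error is zero. This covers $r=0$.

Suppose $r\ge1$ and $\varphi(r)<1$. The first fusion involving a low item would have left weight at most $r-1$. Its weight $m$ would satisfy
$$m\le\varphi(r-1+m)\le\varphi(r)\,\frac{r-1+m}r<m,$$
which is impossible. So the error is again zero.

Now assume $\varphi(r)\ge1$. Put $\theta=\varphi(r)/r$, so that $\theta\le\theta L\le\frac18$ and $\varphi(v)\le\theta v$ for $v\ge r$. Put $y=x+\frac12$ and $\hat r=\widehat R(y)$.

*Case $\hat r>r$.* A non-singleton final cluster of mean at most $y$ was created by a fusion with $u+m\le\hat r$. Its weight is thus at most $\theta\hat r$, and $\theta\hat r\ge1$. Restrict to the final clusters of mean at most $y$ and reflect. Lemma 4 with $\sigma=0$, together with (3), gives $\hat r-r\le\theta\hat rL$. Hence
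$$\hat r-r\le\frac{\theta Lr}{1-\theta L}\le\frac87L\varphi(r).$$

*Case $\hat r<r$.* Restrict to the final clusters of mean greater than $y$. This erases fewer than $r$ items. A fusion with weight $m$ and left weight $u$ in the restricted history therefore satisfies
$$m\le\varphi(r+u+m)\le\theta(r+u+m).$$
This says $m\le w+\sigma u$, with $w=\theta r/(1-\theta)\ge1$ and $\sigma=\theta/(1-\theta)$. The left weight of an existing cluster never decreases, so every restricted digest is light. Lemma 4 and (2) give
$$r-\hat r\le r\big(e^{\theta L/(1-2\theta)}-1\big).$$
The exponent is at most $\frac43\theta L\le\frac16$, and $e^v-1\le\frac32v$ on $[0,\frac16]$. So $r-\hat r\le2\theta Lr=2L\varphi(r)$. ∎

For $k_2$ and $k_3$ with $\delta\ge8\Gamma L$, Theorem 7 and its reflection give, for every $x$,
$$\operatorname{err}(x)\le\frac{2\Gamma L}\delta\,\min\{R(x),\,n-R(x)\}.$$
Thus $\delta=O(\alpha^{-1}\log n\log U)$ guarantees relative error $\alpha$ in both tails, on every stream.

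## 4 Unions and the robust value

A union introduces clusters that already contain misplaced items, so Proposition 3 no longer suffices. We replace $V$ by an infimum of functionals that are almost additive under unions.

Throughout this section, assume $(\mathrm A_\varepsilon)$ and regard an insertion as a union with a one-item digest. Give each digest of total weight $N$ the *scale* $W=2\varepsilon N$. Scales add under unions. A digest with $W\le2$ has no fusion in its past, and one-item digests are of this kind. If $W>2$, all cluster weights are at most $W/2$.

After an affine change of variable, all items are at most $1$. We want to bound the number $Z$ of items at most $0$ that lie in final clusters of mean at least $\eta$, where $0<\eta<1$.

### 4.1 Removing negative means

We now allow positive real weights. A *deposit* adds a cluster of mean $0$ at the front of a digest.

**Lemma 8 (Truncation).** There is a weighted history with the same tree of unions and the same scales that has the following properties.

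- It starts from digests with at most one cluster and uses unions, fusions and deposits.
- All means lie in $[0,1]$, and all final means are at least $\eta$.
- Fusions and deposits occur only when $W>2$. Whenever $W>2$, all weights are at most $W/2$.
- The total deposited weight is at least $Z$.

**Proof.** Working backward, we select *live* clusters $C$, all of positive mean, and give them multipliers $\lambda_C\in(0,1]$. The final clusters of mean at least $\eta$ are live, with multiplier $1$. Let a live cluster $C$ be the fusion of $A$ (on the left) and $B$.

If $c_A>0$, declare both $A$ and $B$ live, with multiplier $\lambda_C$.

If $c_A\le0$, declare only $B$ live. Since $0<m_Cc_C\le m_Bc_B$, we may set
$$\lambda_B=\lambda_C\,\frac{m_Cc_C}{m_Bc_B}\in(0,\lambda_C].$$
Replace this fusion by a deposit of weight $\lambda_Cm_C-\lambda_Bm_B$, followed by its fusion with $B$. These two clusters are consecutive, because no live cluster lies to the left of $B$. The result has weight $\lambda_Cm_C$ and mean $c_C$.

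Keep only the deposits and the live clusters, giving the latter weights $\lambda_Cm_C$ and their original means. The first three properties follow.

The final weight equals the number of items in the selected final clusters. It also equals the deposited weight plus the weight of the live one-item clusters. The latter are positive items of those final clusters, each with weight at most $1$. So the deposited weight is at least $Z$. ∎

### 4.2 The robust value of a digest

Let $\mathcal N$ be the set of nonincreasing step functions on $(0,1)$ that are probability densities. It plays the role of an uncertainty set for the position of the query.

**Definition 9 (Robust value).** Fix $\beta\in(0,1]$. For a weighted digest $\mathcal D$ with means in $[0,1]$, scale $W>2$ and weights at most $W/2$, define
$$\ell(y)=\int_0^y\prod_{i:\,z<c_i\le y}\Big(1-\frac{m_i^2}{W^2}\Big)\,dz,\qquad\kappa(y)=-\ln\ell(y),$$
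$$J(\mathcal D,\nu)=\int_0^1\nu\,\Big(\widehat R+\frac{3W}\beta\ln\nu+\beta W\kappa\Big)\,dy,\qquad J^*(\mathcal D)=\inf_{\nu\in\mathcal N}J(\mathcal D,\nu).$$

Each of the three integrals in $J$ is nonnegative. The first two form an entropy-penalized worst case of the estimated rank. By (1), a fusion lowers that worst case only at second order. The third term pays for this loss.

**Proposition 10 (Properties of $J^*$).** For digests as in Definition 9, the following hold.

(i) *Deposit:* a deposit of weight $m$ increases $J^*$ by $m$.

(ii) *Fusion:* a fusion does not decrease $J^*$.

(iii) *Union:* let $\mathcal D$, of scale $W$, be the union of $\mathcal D_1$, of scale $W_1>2$, with another digest. Let $\kappa$ and $\kappa_1$ be the functions of $\mathcal D$ and $\mathcal D_1$. For every $\nu\in\mathcal N$,
$$\int\nu\kappa\ge\int\nu\kappa_1-3\ln(W/W_1).$$

**Proof.** Write $\psi(t)=-\ln(1-t)$. This function is convex on $[0,1)$, with $\psi(0)=0$ and $\psi'\ge1$.

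(i) *Deposit.* On $(0,1)$, the function $\widehat R$ increases by $m$ and $\ell$ is unchanged.

(ii) *Fusion.* Let the two clusters be $(aW,c_a)$ and $(bW,c_b)$. Put
$$m=a+b\le\tfrac12,\qquad s=b/m,\qquad g=c_b-c_a,\qquad I=(c_a,c_b).$$
We write $\mathcal D^+,\widehat R^+,\ell^+,\kappa^+$ for the objects after the fusion. Given $\nu\in\mathcal N$, let $\bar\nu\in\mathcal N$ be obtained by averaging $\nu$ over $I$. It suffices to prove $J(\mathcal D^+,\nu)\ge J(\mathcal D,\bar\nu)$.

*Outside $I$.* Here $\widehat R^+=\widehat R$ almost everywhere, and $\ell^+=\ell$ below $c_a$. For $y\ge c_b$, compare the integrals defining $\ell^+(y)$ and $\ell(y)$.

- For $z<c_a$, the factor $(1-a^2)(1-b^2)$ becomes the smaller factor $1-m^2$.
- Up to a common factor, the contribution of $z\in I$ changes from $g(1-b^2)$ to $g(1-sm^2)=g(1-bm)$.
- For $z\ge c_b$, nothing changes.

Thus $\kappa^+\ge\kappa$ almost everywhere outside $I$. We are done if $\gamma:=\int_I\nu$ is zero. Otherwise, let $s'=\gamma^{-1}\int_{c_a}^{\bar c}\nu$, where $\bar c=c_a+sg$.

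*The rank and entropy terms on $I$.* By (1),
$$\int_I\nu\widehat R^+-\int_I\bar\nu\widehat R=-\gamma Wm(s'-s). \tag{5}$$
Jensen's inequality on each side of $\bar c$ gives
$$\int_I\nu\ln\nu-\int_I\bar\nu\ln\bar\nu\ge\gamma\,\mathrm{kl}(s'\|s), \tag{6}$$
where $\mathrm{kl}$ is the relative entropy between Bernoulli laws.

*The third term on $I$.* Use the coordinate $v=y-c_a\in(0,g)$. Let $\ell_0\ge0$ be the value of $\ell(c_a)$ computed without the two clusters. Then
$$\kappa=-\ln(\ell_0+v)+\psi\Big(\frac{a^2\ell_0}{\ell_0+v}\Big),\qquad\kappa^+=-\ln(\ell_0+v)+\mathbf 1_{\{v\ge sg\}}\,\psi\Big(\frac{m^2(\ell_0+sg)}{\ell_0+v}\Big).$$
Define
$$\omega=\frac{\ell_0}{\ell_0+v},\qquad\tilde\omega=\frac{\ell_0+sg}{\ell_0+sg+(1-s)v}.$$
Substituting $sg+(1-s)v$ for $v$ in the last term of $\kappa^+$ gives
$$\int_I(\kappa^+-\kappa)=\int_0^g\big[(1-s)\psi(m^2\tilde\omega)-\psi(a^2\omega)\big]\,dv.$$
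Since $sg+(1-s)v\ge v$, we have $1-\tilde\omega\le(1-s)(1-\omega)$. Equivalently, $am\tilde\omega\ge ab+a^2\omega$. Convexity and $\psi'\ge1$ now give
$$(1-s)\psi(m^2\tilde\omega)\ge\psi(am\tilde\omega)\ge\psi(a^2\omega)+ab.$$
Hence $\int_I\bar\nu(\kappa^+-\kappa)\ge\gamma ab=\gamma m^2s(1-s)$.

Next, the only jump of $\kappa^+$ in $I$ is at $v=sg$, and it has size $\psi(m^2)$. So $\kappa^++\psi(m^2)\mathbf 1_{\{v<sg\}}$ is nonincreasing on $I$, as is $\nu$. Chebyshev's integral inequality gives $\int_I(\nu-\bar\nu)\kappa^+\ge-\gamma\psi(m^2)(s'-s)$. Altogether,
$$\int_I\nu\kappa^+-\int_I\bar\nu\kappa\ge\gamma\big[m^2s(1-s)-\psi(m^2)(s'-s)\big]. \tag{7}$$

*Adding the terms.* Put $\xi=\frac\beta3\big(m+\beta\psi(m^2)\big)$. Since $\psi(m^2)\le\frac43m^2\le\frac23m$, we have $0\le\xi\le\frac59\beta m\le1$. By (5), (6) and (7),
$$J(\mathcal D^+,\nu)-J(\mathcal D,\bar\nu)\ge\gamma W\Big[\frac3\beta\big(\mathrm{kl}(s'\|s)-\xi(s'-s)\big)+\beta m^2s(1-s)\Big].$$
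Let $X$ be Bernoulli with mean $s$. The variational formula for relative entropy and the bound $e^t\le1+t+t^2$ for $|t|\le1$ give
$$\mathrm{kl}(s'\|s)-\xi(s'-s)\ge-\ln\mathbb E\,e^{\xi(X-s)}\ge-\xi^2s(1-s).$$
Finally, $3\xi^2/\beta\le\frac{25}{27}\beta m^2$, so the bracket is nonnegative.

(iii) *Union.* Let $\alpha=W_1/W$. For $0<t\le\frac14$, we have $t\psi'(t)/\psi(t)\le1/(1-t)\le\frac43$. Hence $\psi(\alpha^2t)\ge\alpha^{8/3}\psi(t)\ge\alpha^3\psi(t)$.

Let $Q(y)$ be the sum of $\psi(m_i^2/W_1^2)$ over the clusters of $\mathcal D_1$ with mean at most $y$. Put
$$\ell_\rho(y)=\int_0^ye^{-\rho(Q(y)-Q(z))}\,dz.$$
Then $\kappa_1=-\ln\ell_1$. Dropping the factors that come from the other digest gives $\ell\le\ell_{\alpha^3}$. Lemma 13 in Appendix A, with $\rho=\alpha^3$, concludes the proof. ∎

### 4.3 Error under arbitrary unions

**Theorem 11 (Accuracy under unions).** For integer data, every history satisfying $(\mathrm A_\varepsilon)$ has
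$$\operatorname{err}(x)\le12\,\varepsilon n\big(L+\sqrt{LD}\big)\qquad\text{for every }x.$$

**Proof.** If $\varepsilon n\le1$, there is no fusion and no error. Assume $\varepsilon n>1$. By (2), (3) and reflection, it suffices to bound the number $Z$ of items at most $x$ in final clusters of mean at least $x+\frac12$. Rescale by $y\mapsto(y-x)/U$, so that $\eta=1/(2U)$, and apply Lemma 8.

For a digest $\mathcal D$ of the weighted history, let $Z(\mathcal D)$ be the weight deposited in its past. We prove by induction along the history that, whenever $W>2$,
$$J^*(\mathcal D)\ge Z(\mathcal D)-3\beta W\ln(W/2). \tag{8}$$
The initial digests have $W\le2$. Deposits and fusions preserve (8), by Proposition 10(i) and (ii).

Consider a union of $\mathcal D_1$ and $\mathcal D_2$ with $W=W_1+W_2>2$. For $\nu\in\mathcal N$, write $J(\mathcal D,\nu)=J_1+J_2$, where
$$J_i=\int\nu\Big(\widehat R_i+\frac{3W_i}\beta\ln\nu+\beta W_i\kappa\Big).$$
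If $W_i\le2$, then $J_i\ge0=Z(\mathcal D_i)$. If $W_i>2$, Proposition 10(iii) and the induction hypothesis give
$$J_i\ge J(\mathcal D_i,\nu)-3\beta W_i\ln(W/W_i)\ge Z(\mathcal D_i)-3\beta W_i\ln(W/2).$$
Summing over $i$ proves (8).

For the final digest, $W=2\varepsilon n$ and $\ln(W/2)=D$. Take $\nu$ uniform on $(0,\eta)$. On this interval $\widehat R=0$ and $\ell(y)=y$. So $\int\nu\ln\nu=L$ and $\int\nu\kappa=L+1\le2L$. By (8),
$$Z\le2\varepsilon n\Big(\frac{3L}\beta+2\beta L+3\beta D\Big).$$
With $\beta=\min(1,\sqrt{L/D})$, the expression in parentheses is at most $5L+6\sqrt{LD}$. ∎

The bound does not depend on the shape or the depth of the tree of unions.

## 5 Worst-case illustrations

We now show that the standard algorithm attains both additive bounds. Take the scale function $k_0$. A *pass* scans the sorted list from left to right. It adds the next cluster to the current one if their total weight is at most $\varepsilon N$, and otherwise starts a new cluster. A pass follows each batch of $B$ insertions and each union.

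Part (i) below is a finite-precision version of the nested construction of Cormode et al. (2021). Part (ii) uses a different mechanism, in which unions make the centroids diffuse.

**Theorem 12 (Matching lower bounds).** Let $U\ge16$ and $\varepsilon\le\frac18$.

(i) *Streams.* Let $B\ge2$, and let $N_0\ge4B/\varepsilon$ be a multiple of $B$. Put $H=\big\lfloor\min\{\log_4(U/2),\,1/(8\varepsilon)\}\big\rfloor$. Some stream of integer data of length $n\in[N_0,2N_0]$ has $\operatorname{err}(0)\ge H\varepsilon n/8$.

(ii) *Unions.* Let $\varepsilon=1/K$ and $n=K2^d$, with $K$ and $d$ positive even integers. Put $t=\big\lfloor\min\{K/2,\ d/8,\ \frac14\sqrt{d\ln(U/15)}\}\big\rfloor$. Some balanced tree of unions on $n$ items in $\{0,U\}$ has $\operatorname{err}(0)\ge t\varepsilon n$.

**Proof.** (i) *Streams.* Put $v_j=2\cdot4^{H-j}$. Call a digest of total weight $N$ *blocked* if $m_1+B>\varepsilon(N+B)$.

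First insert $N_0$ copies of $U$. Then, while the digest is not blocked, insert a batch of copies of $v_1$. Each such batch joins the first cluster. So this stage ends, and it ends with a blocked digest whose means all exceed $v_1$.

For $j=1,\dots,H$, round $j$ starts from a blocked digest whose means all exceed $v_j$. Fix a multiple $z$ of $B$ in $[\varepsilon N_0/4,\varepsilon N_0/2]$. Insert $z$ zeros, followed by batches of copies of $v_j$. Stop after the first pass at which the number of items of this round exceeds $\varepsilon N$.

Before that pass, the items of the round form a single leading cluster. This cluster cannot absorb the next one, because the round started blocked and the limit grows by only $\varepsilon$ per item.

In the last pass, the leading cluster reaches weight $\lfloor\varepsilon N\rfloor\ge2z$. It consists of $z$ zeros and copies of $v_j$, so its mean is at least $v_j/2>v_{j+1}$. All other means are at least $v_j$. The digest is blocked again, since $B(1-\varepsilon)\ge1$.

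The preparation adds at most $\varepsilon n$ items to the first $N_0$. Each round adds at most $\varepsilon n+B\le2\varepsilon n$. Thus $n\le N_0+(2H+1)\varepsilon n\le N_0+\frac38n$, so $n\le2N_0$. All final means are at least $v_H/2=1$. Therefore $\operatorname{err}(0)=Hz\ge H\varepsilon n/8$.

(ii) *Unions.* For $j\in\mathbb Z$, let $\mathcal D_{0,j}$ consist of the $K$ singletons $U\mathbf 1_{\{i>j\}}$, for $i=1,\dots,K$. Obtain $\mathcal D_{l+1,j}$ by a pass over the union of fresh copies of $\mathcal D_{l,j}$ and $\mathcal D_{l,j+1}$.

Let $X_l$ be binomial with parameters $l$ and $\frac12$. We claim that $\mathcal D_{l,j}$ has $K$ clusters of weight $2^l$, with means
$$c_{l,j}(i)=U\,\mathbb P(j+X_l<i).$$
This holds for $l=0$. If it holds for $l$, then $c_{l,j+1}(i)\le c_{l,j}(i)=c_{l,j+1}(i+1)$, so the two lists alternate in sorted order. The weight limit of their union is $2^{l+1}$. The pass therefore averages $c_{l,j+1}(i)$ and $c_{l,j}(i)$, which proves the claim for $l+1$.

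Take $l=d$ and $j=(K-d)/2$. By symmetry of $X_d$, the number of zeros is
$$2^d\,\mathbb E\min\{K,\max\{0,j+X_d\}\}=2^dK/2.$$
For even $d$ and integers $0\le t\le d/8$, one has $\mathbb P(X_d\le d/2-t)\ge\frac1{15}e^{-16t^2/d}$ (Matoušek and Vondrák, 2008, Proposition 7.3.2). For our $t$, this probability is at least $1/U$. So cluster $K/2-t+1$ has mean at least $1$, and $\widehat R(\frac12)\le(K/2-t)2^d$. The error is at least $t2^d=t\varepsilon n$. ∎

Combine part (i) with part (ii), which is needed only when $D$ exceeds a large multiple of $L$. Suppose $1/\varepsilon\ge8$ is an even integer, $U\ge16$, and $\varepsilon n$ is at least a sufficiently large multiple of $B$. Then the worst-case error over inputs of at most $n$ items is
$$\Theta\big(n\min\{1,\varepsilon L\}\big)\ \text{ for streams},\qquad\Theta\big(n\min\{1,\varepsilon(L+\sqrt{LD})\}\big)\ \text{ with unions}.$$

## 6 Conclusion

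On data of bounded precision, the t-digest has deterministic guarantees for every input order. Overlap between clusters costs a factor $\ln(2U)$ on streams, and a factor of the same order in the tails. Arbitrary unions add a term of order $\sqrt{\log U\log(\varepsilon n)}$ to the additive factor, and both additive losses occur in the standard algorithm. These results concern the t-digest as it is used. They do not make it space-optimal among all summaries.

Our analysis assumes exact means, and the lower bounds are proved only for the uniform scale function. The tail guarantee is proved only for streams. Extending it to arbitrary unions, and accounting for floating-point rounding, remain open.

## Appendix A. An inequality for changes of scale

We use the Pólya–Knopp inequality (Hardy et al., 1952, Theorem 335). If $F$ is positive and integrable on $(0,a)$, and $G(u)=\exp\big(\frac1u\int_0^u\ln F\big)$, then $\int_0^aG\le e\int_0^aF$.

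**Lemma 13 (Change of scale).** Let $Q$ be a nondecreasing step function on $(0,1)$, and let $\ell_\rho(y)=\int_0^ye^{-\rho(Q(y)-Q(z))}dz$. For all $\nu\in\mathcal N$ and $0<\rho\le1$,
$$\int_0^1\nu\ln(\ell_\rho/\ell_1)\le\ln(1/\rho).$$

**Proof.** Every $\nu\in\mathcal N$ is a mixture of uniform densities on intervals $(0,\tau)$. By integration in $\rho$, it suffices to prove that
$$\frac1\tau\int_0^\tau-\rho\,\partial_\rho\ln\ell_\rho(y)\,dy\le1\qquad\text{for all }\rho>0.$$
Change variables by $u(y)=\int_0^ye^{\rho Q}$, and put $F(u(y))=e^{-\rho Q(y)}$, so that $dy=F\,du$. Then
$$-\rho\,\partial_\rho\ln\ell_\rho(y)=\frac1{u(y)}\int_0^y\rho\,\big(Q(y)-Q(z)\big)\,e^{\rho Q(z)}\,dz=\ln\frac{G(u(y))}{F(u(y))}.$$
By Jensen's inequality, the average of this quantity over $(0,\tau)$ is at most $\ln\big(\frac1\tau\int_0^{u(\tau)}G\,du\big)$. Since $\int_0^{u(\tau)}F\,du=\tau$, the Pólya–Knopp inequality bounds it by $\ln e=1$. ∎

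## References

M. Achab and G. Neu. Robustness and risk management via distributional dynamic programming. arXiv:2112.15430, 2021.

G. Cormode, F. Korn, S. Muthukrishnan and D. Srivastava. Space- and time-efficient deterministic algorithms for biased quantiles over data streams. In *PODS*, 2006.

G. Cormode, A. Mishra, J. Ross and P. Veselý. Theory meets practice at the median: a worst case comparison of relative error quantile algorithms. In *KDD*, 2021. arXiv:2102.09299.

T. Domes and P. Veselý. Almost optimal relative error streaming quantiles with full mergeability. arXiv:2610.18347, 2026.

T. Dunning. The size of a t-digest. arXiv:1903.09921, 2019.

T. Dunning and O. Ertl. Computing extremely accurate quantiles using t-digests. arXiv:1902.04023, 2019.

M. Greenwald and S. Khanna. Space-efficient online computation of quantile summaries. In *SIGMOD*, 2001.

M. Gupta, M. Singhal and H. Wu. Optimal quantile estimation: beyond the comparison model. arXiv:2404.03847, 2024.

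G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*. Cambridge University Press, second edition, 1952.

H. Hartmann and T. Schlossnagle. Circllhist: a log-linear histogram data structure for IT infrastructure monitoring. arXiv:2001.06561, 2020.

J. Matoušek and J. Vondrák. *The Probabilistic Method*. Lecture notes, Charles University, 2008.

N. Shrivastava, C. Buragohain, D. Agrawal and S. Suri. Medians and beyond: new aggregation techniques for sensor networks. In *SenSys*, 2004. arXiv:cs/0408039.

H. Wen, O. Simeone and H. Xing. Efficient federated conformal prediction with group-conditional guarantee. arXiv:2603.14198, 2026.
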